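\documentclass[journal,onecolumn]{IEEEtran}
\usepackage{cite}
\usepackage{amsmath,amssymb,amsthm,mathtools,bm}
\theoremstyle{plain}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\theoremstyle{definition}
\newtheorem{remark}{Remark}
\DeclareMathOperator{\dist}{dist}
\newcommand{\E}{\mathbb E}

\begin{document}

\title{Adversarially Robust Generalization for Message Passing Graph Neural Networks:\\ A Degree-Ratio Analysis}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Robust margin bounds for message passing graph neural networks (MPGNNs) multiply a norm of the weights by a dimension factor. This factor is essentially the hidden width $h$ in the bound of Sun and Lin, and Liang, Yi, Wen and Jin recently stated a bound in which it is the number of classes $K$. In this paper, we show that the factor is governed by the graphs that the attacker can create. Let $\Delta$ be the largest ratio of two node degrees, counting self-loops, in an attacked graph. For activations that are smooth at the origin, we prove a bound under joint feature and topology attacks whose dimension factor is $\min\{h,\Delta\}$ up to a logarithm of the sample size, at fixed depth, spectral scale and normalized attack radius. The bound is linear in the sum of the normalized squared Frobenius norms and does not depend on $K$. With doubly stochastic propagation, it is free of width, classes and degrees under arbitrary topology attacks. We also prove that a factor $\min\{h,\Delta\}^{1-o(1)}$ is necessary for $K=2$ and standard activations. Thus edge insertions can nearly square the sample size needed for a uniform margin bound, and the bound with factor $K$ is false as stated.
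\end{abstract}

\section{Introduction}

Graph neural networks (GNNs) classify relational data by alternating node-wise transformations with aggregation over edges~\cite{GCN,Gilmer}. An adversary can interfere with both operations, by moving node features and by rewiring the graph~\cite{Nettack}. It is therefore natural to ask how many training graphs are needed before robustness on the sample implies robustness on unseen graphs, and how the answer depends on the freedom to rewire.

Several tools from statistical learning theory bear on this question. Rademacher complexity has been used for message passing GNNs (MPGNNs) without attacks~\cite{Garg}, and transductive complexities and covering numbers for robust node classification~\cite{Wen,Cao}. For feedforward networks without attacks, smooth activations are known to reduce the dependence on width~\cite{DG,VSS}. Shamir~\cite{Shamir} recently removed this dependence for all Lipschitz activations, with a sample complexity that is quadratic in the stable ranks. These feedforward results do not treat propagation operators chosen by an adversary.

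The closest work is PAC-Bayesian. The spectrally normalized bound of~\cite{NBS} was carried over to GNNs in~\cite{Liao}, and Ju et al.~\cite{Ju} replaced powers of the maximum degree by the spectral norm of the diffusion matrix. Sun and Lin~\cite{SunLin} obtained robust bounds with dimension factor $h\ln(lh)$, where $h$ is the width and $l$ the depth. Building on~\cite{Yi}, Liang et al.~\cite[Theorem~1]{Liang} stated a robust bound in which this factor is replaced by the number of classes $K$, on the grounds that output Jacobians have rank at most $K$.

Three issues remain. First, a Jacobian describes an infinitesimal change of the weights at one input, whereas a robust margin requires control of finite changes at all attacked inputs. Second, the bounds of~\cite{SunLin,Liang} see topology attacks only through the spectral norm of the propagation operator, so all such attacks cost the same. A finer description is posed as future work in~\cite{Liang}. Third, these bounds come without lower bounds on the dimension factor.

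Our contributions address these issues as follows.
\begin{itemize}
\item \textbf{A degree-ratio bound.} We prove a robust margin bound for MPGNNs that does not depend on $K$. For activations smooth at the origin, the width can be replaced by the degree ratio $\Delta$ of the attacked graphs, while the dependence on the normalized squared Frobenius norms stays linear. Doubly stochastic propagation removes $\Delta$ as well.
\item \textbf{Sparse sensitivity for finite perturbations.} We compare two networks through small submatrices of products of their weights. The comparison holds for all features and topologies at once, and the size of the submatrices is set by $\Delta$.
\item \textbf{Nearly matching lower bounds.} We show that the factor $\min\{h,\Delta\}$ and the additional term caused by feature attacks both have the optimal exponent. The first lower bound refutes \cite[Theorem~1]{Liang}, so our upper bound is a replacement for that statement and does not imply it.
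\end{itemize}

Section~\ref{sec:prelim} fixes the setting and the tools. Section~\ref{sec:main} presents the upper and lower bounds, and Section~\ref{sec:conclusion} lists what remains open. The proofs are in the Appendix.

\section{Preliminaries}
\label{sec:prelim}

\textbf{Notation.} We write $[k]=\{1,\dots,k\}$ and use $\odot$ for the entrywise product. The spectral norm, the Frobenius norm and the largest Euclidean row norm are $\|\cdot\|_2$, $\|\cdot\|_F$ and $\|\cdot\|_{2,\infty}$. For a matrix with one row for each of $n$ nodes, $\|\bm Y\|_n=\|\bm Y\|_F/\sqrt n$. The symbols $C$, $\lesssim$ and $\mathcal O$ refer to universal constants. Measurability of suprema is assumed as usual.

\subsection{Graph Neural Networks}

A sample $(G,y)$ consists of a label $y\in[K]$ and a simple undirected graph $G=(\bm X,\bm A_G)$, where $\bm X\in\mathbb R^{n\times d}$ and $\|\bm X\|_{2,\infty}\le B$. The training set $S$ contains $m$ independent samples from a distribution $\mathcal D$.

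\textbf{MPGNNs.} We use the model of~\cite{Liang}. For $l\ge2$ and $\bm H_0=\bm 0$,
\begin{equation}
\bm H_j=\phi_j\bigl(\bm X\bm U_j+\rho_j(\bm P_G\psi_j(\bm H_{j-1})\bm W_j)\bigr),\quad j\in[l-1],
\qquad
f_{\bm w}(G)=\frac1n\bm 1^T\bm H_{l-1}\bm W_l .
\end{equation}
Here $\bm P_G=\bm D_G^{-1/2}(\bm I+\bm A_G)\bm D_G^{-1/2}$, and $\bm D_G$ is diagonal with entries $1+\deg(u)$. Thus $\bm P_G$ is entrywise nonnegative and $\|\bm P_G\|_2\le1$. Layer $j$ has $h_j$ units, with $h_l=K$ and $h=\max_{j<l}h_j$. The activations are fixed, act entrywise, vanish at zero and are $L$-Lipschitz. The vector $\bm w$ collects all weights. Put
\begin{gather*}
M_1=\max\{1,\max_j\|\bm U_j\|_2\},\qquad M_2=\max\{1,\max_j\|\bm W_j\|_2\},\qquad \tau=L^3M_2,\\
s=LM_1M_2\sum_{t=0}^{l-2}\tau^t,\qquad
r=\max\Bigl\{1,\sum_j\frac{\|\bm U_j\|_F^2}{M_1^2}+\sum_j\frac{\|\bm W_j\|_F^2}{M_2^2}\Bigr\}.
\end{gather*}
The scale $s$ is that of~\cite{Liang}, for both $\tau=1$ and $\tau\ne1$, and $r\le\max\{1,\|\bm w\|_2^2\}$.

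\textbf{Curvature at the origin.} The model has curvature $\mu$ if each activation $\vartheta$ admits a number $\vartheta^0\in[-L,L]$ with $|\vartheta'(t)-\vartheta^0|\le\mu|t|$ for almost all $t$. A finite $\mu$ exists for tanh, SiLU, GELU and the shifted softplus $\ln((1+e^t)/2)$. If none exists, as for ReLU, we set $\mu=\infty$.

\subsection{Background on Robust Margin Bounds}

\textbf{Attacks and margin loss.} The attacker replaces $G$ by any $G'=(\bm X',\bm A')$ with $\|\bm X'-\bm X\|_{2,\infty}\le\epsilon$ and $\bm A'\in\mathcal A(G)$. Here $\mathcal A(G)$ is a nonempty family of adjacency matrices that does not depend on $\bm w$. In~\cite{Liang} it consists of all adjacency matrices. The robust margin is
\[
RM(f_{\bm w}(G),y)=\inf_{G'}\Bigl(f_{\bm w}(G')_y-\max_{b\ne y}f_{\bm w}(G')_b\Bigr).
\]
We denote by $R_{\mathcal D,\gamma}(f_{\bm w})$ and $\hat R_{S,\gamma}(f_{\bm w})$ the population and empirical probabilities that it is at most $\gamma$. We abbreviate
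\[
\bar B=B+\epsilon,\qquad \kappa=\bar Bs/\gamma,\qquad \kappa_\epsilon=\epsilon s/\gamma .
\]

\textbf{Degree ratio.} Let $\Delta$ be a number such that, for $\mathcal D$-almost every $G$, each graph in $\mathcal A(G)$ satisfies
\[
1+\max_u\deg(u)\le\Delta\bigl(1+\min_u\deg(u)\bigr).
\]
One can always take $\Delta=n$. If the clean degrees are at most $d_0$ and the attacker adds at most $d_1$ edges per node, one can take $\Delta=1+d_0+d_1$.

\textbf{The bound stated in~\cite{Liang}.} Theorem~1 there asserts that, with probability at least $1-\delta$, all $\bm w$ satisfy
\begin{equation}
\label{eq:claimed}
R_{\mathcal D,0}(f_{\bm w})\le\hat R_{S,\gamma}(f_{\bm w})+
\mathcal O\Biggl(\sqrt{\frac{l^2\kappa^2\|\bm w\|_2^2K+\gamma^{-2}\ln(m(l+1)/\delta)}{m}}\Biggr).
\end{equation}

\subsection{The Sparse Sensitivity Framework}

\textbf{Normalization.} Replace $\bm U_j,\bm W_j,\gamma$ by $L^2\bm U_j,L^3\bm W_j,L^4\gamma$, and replace $\rho_j,\phi_j,\psi_j$ by $L^2\rho_j(\cdot/L^3)$, $L\phi_j(\cdot/L^2)$, $\psi_j(\cdot/L)$. The activations become $1$-Lipschitz and the norm bounds become $L^2M_1$ and $\tau$. Both $f_{\bm w}$ and $s$ are multiplied by $L^4$, so the risks and $r,\kappa,\kappa_\epsilon$ are unchanged. The curvature is multiplied by at most $\max\{L^{-2},L^{-4}\}$. Hence the new value of $\mu s/\tau$ is at most the old value of $\mu s\max\{1,L^{-3}\}$.

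In Lemmas~\ref{lem:scale}--\ref{lem:cover} we therefore take $L=1$ and fix budgets $M_1,\tau>0$ and $r\ge1$, with $s=M_1\sum_{t=1}^{l-1}\tau^t$. The class $\mathcal W$ consists of the networks whose matrices $\bar{\bm U}_j=\bm U_j/M_1$ and $\bar{\bm W}_j=\bm W_j/\tau$ have spectral norms at most one and total squared Frobenius norm at most $r$.

\textbf{Sparse norms.} Fix an integer $k\ge1$. A set of units is \emph{admissible} if it consists of at most $k$ units of one hidden layer, or of one output unit. With maxima over admissible sets, define
\[
\|\bm y\|_{(k)}=\max_I\|\bm y_I\|_2,\qquad
\|\bm Y\|_{(k)}^2=\frac1n\sum_{u=1}^n\|\bm Y_{u,:}\|_{(k)}^2,\qquad
\|\bm C\|_{(k,k)}=\max_{I,I'}\|\bm C_{I,I'}\|_2 .
\]
These apply to a vector indexed by a layer, a node-by-layer matrix and a layer-by-layer matrix, respectively. Submatrix norms were used in~\cite{MS} for ReLU networks with sparse activations. Here the activations need not be sparse.

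\textbf{Probabilistic tools.} We use three standard facts~\cite{BLM,Vershynin}. The third is the matrix deviation inequality~\cite{Liaw}.
\begin{itemize}
\item[(G1)] If $\Phi_1,\dots,\Phi_M$ are $1$-Lipschitz functions of a standard Gaussian vector, then each has variance at most one, and $\E\max_i\Phi_i\le\max_i\E\Phi_i+\sqrt{2\ln M}$.
\item[(G2)] A $p\times p'$ matrix of independent standard Gaussians, or of independent uniform signs, has expected spectral norm $\mathcal O(\sqrt p+\sqrt{p'})$.
\item[(G3)] For standard Gaussian $\bm\Gamma\in\mathbb R^{p\times d}$ and $\bm g\in\mathbb R^d$, and any bounded $\mathcal T\subset\mathbb R^d$,
\[
\E\sup_{\bm x\in\mathcal T}\bigl|\|\bm\Gamma\bm x\|_2-\sqrt p\|\bm x\|_2\bigr|\lesssim\E\sup_{\bm x\in\mathcal T}|\bm g^T\bm x|.
\]
\end{itemize}

\section{Robust Generalization Bounds}
\label{sec:main}

We first bound the signal at a single node, then compare two networks, and then cover the robust margins. These three lemmas give the main theorem, after which we turn to lower bounds.

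For an attacked graph with features $\bm X$ and propagation operator $\bm P$, let $\psi_l$ be the identity and write
\[
\bm Z_j=\psi_{j+1}(\bm H_j),\qquad \bm E_j=\bm X\bm U_j,\qquad \bm F_j=\bm P\bm Z_{j-1}\bm W_j\quad(j<l),\qquad \bm F_l=\bm Z_{l-1}\bm W_l .
\]

\begin{lemma}[Node-wise signal scale]
\label{lem:scale}
Let $\bm w\in\mathcal W$ and $j<l$. Let $\bm\zeta_j\in\mathbb R^n$ have entries $\|(\bm E_j)_{u,:}\|_2+\|(\bm F_j)_{u,:}\|_2$. Then
\[
\|\bm Z_j\|_n\le\|\bm\zeta_j\|_n\le\bar Bs\tau^{j-l},\qquad
\|\bm\zeta_j\|_\infty\le\sqrt\Delta\,\bar Bs/\tau,\qquad
\|f_{\bm w}\|_2\le\bar Bs .
\]
\end{lemma}
\begin{proof}See Appendix~\ref{app:scale}.\end{proof}

\begin{lemma}[Sparse sensitivity]
\label{lem:sens}
Associate with $\bm w\in\mathcal W$ input blocks $\bm V_t$ and internal blocks $\bm C_t$ in one of two ways.
\begin{itemize}
\item[(a)] Let $a=1$ and $k=h$. The input blocks are the $\bar{\bm U}_i$, and the internal blocks are the $\bar{\bm W}_j$ with $j\ge2$.
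\item[(b)] Let $\mu<\infty$, $a=l$ and $k\ge5\mu^2\Delta(\bar Bs/\tau)^2$. The internal blocks are $\bm C_{ij}=\bar{\bm W}_{i+1}\cdots\bar{\bm W}_j$ for $1\le i<j\le l$. The input blocks are $\bm V_{ii}=\bar{\bm U}_i$ and $\bm V_{ij}=\bar{\bm U}_i\bm C_{ij}$.
\end{itemize}
There are at most $l^2$ blocks, each of spectral norm at most one, with total squared Frobenius norm at most $ar$. Moreover, let $\bm w,\tilde{\bm w}\in\mathcal W$, and let $G,\tilde G$ be attacked graphs with the same topology and with features $\bm X,\tilde{\bm X}$. Then
\begin{equation}
\label{eq:sens}
\|f_{\bm w}(G)-f_{\tilde{\bm w}}(\tilde G)\|_\infty\le2as\,(e_V+l\bar Be_C),
\end{equation}
where $e_V=\max_t\|\bm X\bm V_t-\tilde{\bm X}\tilde{\bm V}_t\|_{(k)}$ and $e_C=\max_t\|\bm C_t-\tilde{\bm C}_t\|_{(k,k)}$.
\end{lemma}
\begin{proof}See Appendix~\ref{app:sens}.\end{proof}

\begin{remark}
A node whose signal has norm $\zeta$ can drive only about $\mu^2\zeta^2$ units out of their linear range. Linear propagation is recorded exactly by the products in case (b), so only submatrices of that size matter. Symmetric normalization can amplify the signal at a hub by a factor of order $\sqrt\Delta$, as observed for stars in~\cite{Ju}. This is how the topology enters.
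\end{remark}

\begin{lemma}[Covering the robust margins]
\label{lem:cover}
Suppose $\kappa\ge1/2$ and let $\nu=\ln(8mlrk\kappa)$. In case (a), put $\omega^2=h+\nu$ and $p=lh$. In case (b), put $\omega^2=k\nu$ and $p=\min\{d,l^2\kappa_\epsilon^2\omega^2\}$. For any $2m$ samples there is a set $\mathcal W_0\subset\mathcal W$ with
\[
\ln|\mathcal W_0|\lesssim a^3r\,(l^2\kappa^2\omega^2+\kappa_\epsilon^2p)
\]
such that the robust margins of each $\bm w\in\mathcal W$ on these samples are all within $\gamma/2$ of those of one member of $\mathcal W_0$.
\end{lemma}
\begin{proof}See Appendix~\ref{app:cover}.\end{proof}

\begin{theorem}[Robust generalization bound for MPGNNs]
\label{thm:upper}
Fix $\gamma>0$, $\epsilon\ge0$, $\delta\in(0,1)$ and $m\ge3$. With probability at least $1-\delta$ over $S$, every $\bm w$ satisfies
\begin{equation}
\label{eq:main}
\sqrt{R_{\mathcal D,0}(f_{\bm w})}\le\sqrt{\hat R_{S,\gamma}(f_{\bm w})}
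+C\sqrt{\frac{l^2\kappa^2rD+\ln(lM_1M_2r/\delta)}{m}},
\end{equation}
where
\begin{equation}
\label{eq:D}
D=\min\Bigl\{h+\ln m,\ \ l^3\bigl(k_\Delta+\min\{d,k_\Delta\kappa_\epsilon^2\}\bigr)\ln m\Bigr\},
\qquad
k_\Delta=1+\Delta\mu^2\bar B^2s^2\max\{1,L^{-6}\}.
\end{equation}
\end{theorem}
\begin{proof}See Appendix~\ref{app:upper}.\end{proof}

\begin{remark}
Since risks are at most one, \eqref{eq:main} gives a bound of the shape \eqref{eq:claimed} with $rD$ in place of $\|\bm w\|_2^2K$. When $\hat R_{S,\gamma}=0$, it gives the rate $(\ln m)/m$. The first branch of $D$ needs only the assumptions of~\cite{Liang}. If $d,K\le h$, it can be replaced by $h+\ln l$ (Appendix~\ref{app:cover}), compared with $h\ln(lh)$ in~\cite{SunLin}.

The main gain is the second branch, which contains neither $h$ nor $K$. It is $\mathcal O(\Delta\ln m)$ once the depth, the activations, $\bar Bs$, and either $d$ or $\kappa_\epsilon$ are fixed. Because $k_\Delta$ grows with $s^2$, this branch is useful for wide networks of moderate spectral scale.
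\end{remark}

\begin{corollary}[Other propagation rules and GCNs]
\label{cor:other}
\leavevmode
\begin{itemize}
\item[(i)] If $\bm P_G$ is replaced by any doubly stochastic matrix determined by the topology, then Theorem~\ref{thm:upper} holds with $\Delta=1$ under arbitrary topology attacks.
\item[(ii)] Consider the graph convolutional network (GCN) $\bm H_j=\phi_j(\bm P_G\bm H_{j-1}\bm W_j)$ with $\bm H_0=\bm X$ and $L=1$. Theorem~\ref{thm:upper} holds with $M_1=M_2$, $s=M_2^l$ and $r=\max\{1,\|\bm w\|_2^2/M_2^2\}$.
\end{itemize}
\end{corollary}
\begin{proof}See Appendix~\ref{app:other}.\end{proof}

Part (i) applies to the Metropolis weights~\cite{XBL}, which put $1/(1+\max\{\deg(u),\deg(u')\})$ on each edge $uu'$ and the remaining mass on the diagonal. For the usual normalization, the dependence on $\Delta$ cannot be removed.

\begin{theorem}[Lower bound under topology attacks]
\label{thm:topology}
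Let $\phi_j=\phi$ be SiLU, GELU, shifted softplus or ReLU, let $\rho_j,\psi_j$ be identities, and let $K=2$ and $B=1$. Let $h,\Delta$ be integers with $N_*=\min\{h,\Delta\}\to\infty$. There are a distribution on edgeless graphs and parameters
\[
l=\mathcal O(\sqrt{\ln N_*}),\qquad \gamma,\epsilon=N_*^{-o(1)},\qquad m=N_*^{2-o(1)}
\]
with the following property. If $\mathcal A(G)$ contains all graphs of maximum degree less than $\Delta$, then every training set of size $m$ admits a network of width at most $h$ with
\[
M_1,M_2=\mathcal O(1),\quad s=N_*^{o(1)},\quad \|\bm w\|_2^2\le N_*^{1+o(1)},\quad
\hat R_{S,\gamma}(f_{\bm w})=0,\quad R_{\mathcal D,0}(f_{\bm w})\ge\tfrac12 .
\]
\end{theorem}
\begin{proof}See Appendix~\ref{app:topology}.\end{proof}

\begin{remark}
Here $l^2\kappa^2r\le N_*^{1+o(1)}$, so any valid factor $D$ in \eqref{eq:main} is at least $\min\{h,\Delta\}^{1-o(1)}$. For the three smooth activations, with attacks restricted to maximum degree less than $\Delta$, \eqref{eq:D} matches this. Without edge insertions, Theorem~\ref{thm:upper} shows that $N_*^{1+o(1)}$ samples suffice for the same networks and distribution. The topology attack thus nearly squares the sample size. This statement concerns uniform margin bounds and does not exclude better guarantees for particular algorithms.
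\end{remark}

\begin{remark}
In Theorem~\ref{thm:topology}, the right side of \eqref{eq:claimed} tends to zero for fixed $\delta$, while the left side is at least $1/2$. Hence \eqref{eq:claimed} is false, even for smooth activations. Its derivation equates a finite change of the output with its linearization~\cite[Lemma~2]{Liang}. It also uses Jacobian singular vectors, which depend on the input graph, as if they were common to all inputs and attacks.
\end{remark}

The last result shows that a bound free of $K$ also needs the feature-attack term in \eqref{eq:D}.

\begin{theorem}[Lower bound under feature attacks]
\label{thm:feature}
For an unbounded sequence of integers $N$, there are a distribution on one-node graphs and a three-layer architecture with $K=N^2+1$, $\mu=2$ and
\[
L,B,\epsilon=N^{o(1)},\qquad d,h,\gamma^{-2}=N^{1+o(1)},\qquad m=N^{3-o(1)},
\]
such that every training set of size $m$ admits a network with $s=N^{o(1)}$, $\|\bm w\|_2^2\le N^{1+o(1)}$, $\hat R_{S,\gamma}=0$ and $R_{\mathcal D,0}\ge1/2$.
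\end{theorem}
\begin{proof}See Appendix~\ref{app:feature}.\end{proof}

In this example $k_\Delta=N^{o(1)}$, yet every valid $D$ is at least $N^{1-o(1)}=\min\{d,\kappa_\epsilon^2\}^{1-o(1)}$. Unlike in Theorem~\ref{thm:topology}, the activation depends on $N$.

\section{Conclusion}
\label{sec:conclusion}

For MPGNNs whose activations are smooth at the origin, the dimension factor of the robust margin bound is controlled by the smaller of the width and the degree ratio that the attacker can reach. The exponent of this factor is optimal, and the number of classes cannot take its place. Doubly stochastic propagation removes the dependence on the topology attack from the bound.

We have not shown that the powers of $l$ or the logarithm in Theorem~\ref{thm:upper} are necessary. Our lower bounds treat $\Delta$ and $\kappa_\epsilon^2$ separately, so the sharpness of their product is open. It would also be of interest to prove Theorem~\ref{thm:topology} at constant depth.

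\appendix

\subsection{Proof of Lemma~\ref{lem:scale}}
\label{app:scale}
\begin{proof}
The map $\sigma_j(x,y)=\psi_{j+1}(\phi_j(x+\rho_j(y)))$ is $1$-Lipschitz in each variable and vanishes at the origin. Since $\bm Z_j=\sigma_j(\bm E_j,\bm F_j)$, the row norms of $\bm Z_j$ are bounded by $\bm\zeta_j$. As $\bm P$ is nonnegative, we have entrywise, with $\bm\zeta_0=\bm 0$,
\[
\bm\zeta_j\le\bar BM_1\bm 1+\tau\bm P\bm\zeta_{j-1}\le\bar BM_1\sum_{t=0}^{j-1}\tau^t\bm P^t\bm 1 .
\]
The first claim follows from $\|\bm P\|_2\le1$ and $M_1\tau^{l-j}\sum_{t<j}\tau^t\le s$. The vector with entries $\sqrt{1+\deg(u)}$ is fixed by $\bm P$, and a multiple of it lies between $\bm 1$ and $\sqrt\Delta\,\bm 1$. Hence $\bm P^t\bm 1\le\sqrt\Delta\,\bm 1$, which gives the second claim. Finally, $\|f_{\bm w}\|_2\le\tau\|\bm Z_{l-1}\|_n\le\bar Bs$.
\end{proof}

\subsection{Proof of Lemma~\ref{lem:sens}}
\label{app:sens}
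\begin{proof}
The claims about the blocks are immediate in case (a). In case (b) they follow from $\|\bm V_{ij}\|_F\le\|\bar{\bm U}_i\|_F$ and $\|\bm C_{ij}\|_F\le\|\bar{\bm W}_j\|_F$. It remains to prove \eqref{eq:sens}.

\emph{Case (a).} For $j<l$,
\[
\|\bm Z_j-\tilde{\bm Z}_j\|_n\le M_1e_V+\tau\|\bm Z_{j-1}-\tilde{\bm Z}_{j-1}\|_n+\tau\|\tilde{\bm Z}_{j-1}\|_ne_C .
\]
Each output coordinate differs by at most $\tau\|\bm Z_{l-1}-\tilde{\bm Z}_{l-1}\|_n+\tau\|\tilde{\bm Z}_{l-1}\|_ne_C$. Unrolling and applying Lemma~\ref{lem:scale} bounds this by $se_V+(l-1)\bar Bse_C$.

\emph{Case (b), Step 1: the nonlinear residuals.} Put $\alpha_j=\psi_{j+1}^0\phi_j^0$ and $\beta_j=\alpha_j\rho_j^0$, and define $\bm Q_j=\bm Z_j-\alpha_j\bm E_j-\beta_j\bm F_j$. We expand a difference of $\sigma_j$ using the secant slopes of its three activations, taking the slope $\vartheta^0$ when two arguments coincide. This gives
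\begin{equation}
\label{eq:secant}
\bm Q_j-\tilde{\bm Q}_j=\bm\Lambda_j\odot(\bm E_j-\tilde{\bm E}_j)+\bm\Lambda'_j\odot(\bm F_j-\tilde{\bm F}_j),
\end{equation}
where the entries of $\alpha_j+\bm\Lambda_j$ and $\beta_j+\bm\Lambda_j'$ are products of at most three secant slopes and so lie in $[-1,1]$.

At a given entry, all arguments of the activations are bounded by $z=\max\{|E|+|F|,|\tilde E|+|\tilde F|\}$. Each slope is therefore within $\mu z$ of its value at the origin, and the entries of $\bm\Lambda_j,\bm\Lambda_j'$ are bounded by $\min\{2,3\mu z\}$. By Lemma~\ref{lem:scale}, each row $\bm\lambda$ of these matrices satisfies
\[
\|\bm\lambda\|_\infty\le2,\qquad\|\bm\lambda\|_2^2\le18\mu^2\Delta(\bar Bs/\tau)^2\le4k .
\]
The numbers $\lambda_i^2/4$ lie in $[0,1]$ and sum to at most $k$. Consequently
\begin{equation}
\label{eq:knap}
\|\bm\lambda\odot\bm y\|_2\le2\|\bm y\|_{(k)}\qquad\text{for all }\bm y .
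\end{equation}

The same expansion against zero arguments writes row $u$ of $\tilde{\bm Q}_i$ as $\bm\lambda\odot(\tilde{\bm E}_i)_{u,:}+\bm\lambda'\odot(\tilde{\bm F}_i)_{u,:}$, where both multipliers obey \eqref{eq:knap}. For any matrix $\bm C$ and any unit vector $\bm b$ with admissible support, Cauchy--Schwarz gives
\[
|(\tilde{\bm Q}_i)_{u,:}\bm C\bm b|\le2(\tilde{\bm\zeta}_i)_u\|\bm C\bm b\|_{(k)}\le2(\tilde{\bm\zeta}_i)_u\|\bm C\|_{(k,k)} .
\]
Maximizing over $\bm b$ and taking the root mean square over nodes, we obtain
\begin{equation}
\label{eq:QC}
\|\tilde{\bm Q}_i\bm C\|_{(k)}\le2\bar Bs\tau^{i-l}\|\bm C\|_{(k,k)} .
\end{equation}

\emph{Step 2: the linear part.} Unrolling $\bm Z_j=\alpha_j\bm E_j+\beta_j\bm F_j+\bm Q_j$ gives, for $j\le l$,
\begin{equation}
\label{eq:unroll}
\bm F_j=\sum_{i<j}\tau^{j-i}\bm P_{ij}\bigl(\alpha_iM_1\bm X\bm V_{ij}+\bm Q_i\bm C_{ij}\bigr),
\qquad
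\bm P_{ij}=\Bigl(\prod_{i<t<j}\beta_t\Bigr)\bm P^{\min\{j,l-1\}-i}.
\end{equation}
Left multiplication by $\bm P_{ij}$ does not increase $\|\cdot\|_{(k)}$. To see this, apply the triangle inequality in each row and use nonnegativity of $\bm P$ and $\|\bm P\|_2\le1$.

Define a hybrid with the weights and features of the first network and the residuals of the second:
\[
\hat{\bm Z}_0=\bm 0,\qquad
\hat{\bm F}_j=\bm P\hat{\bm Z}_{j-1}\bm W_j,\qquad
\hat{\bm Z}_j=\alpha_j\bm E_j+\beta_j\hat{\bm F}_j+\tilde{\bm Q}_j\quad(j<l),\qquad
\hat{\bm F}_l=\hat{\bm Z}_{l-1}\bm W_l .
\]
It satisfies \eqref{eq:unroll} with $\tilde{\bm Q}_i$ in place of $\bm Q_i$. Subtracting the expansion of $\tilde{\bm F}_j$ and using \eqref{eq:QC} yields
\begin{equation}
\label{eq:hybrid}
\tau^{l-j}\|\hat{\bm F}_j-\tilde{\bm F}_j\|_{(k)}\le\sum_{i<j}\bigl(M_1\tau^{l-i}e_V+2\bar Bse_C\bigr)\le se_V+2(j-1)\bar Bse_C .
\end{equation}

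\emph{Step 3: accumulation.} Let $\bm T_j=\bm Z_j-\hat{\bm Z}_j$. By \eqref{eq:secant},
\[
\bm T_j=(\beta_j+\bm\Lambda_j')\odot(\bm P\bm T_{j-1}\bm W_j)+\bm\Lambda_j\odot(\bm E_j-\tilde{\bm E}_j)+\bm\Lambda_j'\odot(\hat{\bm F}_j-\tilde{\bm F}_j).
\]
Thus \eqref{eq:knap} gives $\|\bm T_j\|_n\le\tau\|\bm T_{j-1}\|_n+2M_1e_V+2\|\hat{\bm F}_j-\tilde{\bm F}_j\|_{(k)}$. The left side of \eqref{eq:sens} is at most
\[
\tau\|\bm T_{l-1}\|_n+\|\hat{\bm F}_l-\tilde{\bm F}_l\|_{(k)}
\le2se_V+2\sum_{j=2}^l\tau^{l-j}\|\hat{\bm F}_j-\tilde{\bm F}_j\|_{(k)} .
\]
By \eqref{eq:hybrid}, this is at most $2ls(e_V+l\bar Be_C)$.
\end{proof}

\subsection{Proof of Lemma~\ref{lem:cover}}
\label{app:cover}
\begin{proof}
Let $\bm X_1,\dots,\bm X_{2m}$ be the clean feature matrices.

\emph{Step 1: removing light units.} Put $\eta=1/(192al\kappa)$. Call a hidden or output unit \emph{heavy} if it indexes a row or column of some block with norm greater than $\eta/\sqrt k$. There are at most $J=\lceil2ark/\eta^2\rceil$ heavy units. Let $\mathcal J$ consist of the first $J$ units of each hidden layer, the labels of the $2m$ samples, and the first $J$ other labels. Where fewer than $J$ exist, take all of them.

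Permuting hidden units within a layer, or permuting labels absent from the samples, preserves $\mathcal W$ and the $2m$ robust margins, and it permutes the blocks accordingly. It therefore suffices to cover the networks whose heavy units lie in $\mathcal J$. Let $\bm V_t^0,\bm C_t^0$ be their blocks with the rows and columns indexed by units outside $\mathcal J$ set to zero. Admissible sets have at most $k$ elements, so for every row vector $\bm x$,
\begin{equation}
\label{eq:trunc}
\|\bm x(\bm V_t-\bm V_t^0)\|_{(k)}\le\eta\|\bm x\|_2,\qquad
\|\bm C_t-\bm C_t^0\|_{(k,k)}\le2\eta .
\end{equation}

The number of maximal admissible subsets of $\mathcal J$ is $e^{\mathcal O(\omega^2)}$. Indeed, the output layer has at most $J+2m$ of them. Each hidden layer has one in case (a) and at most $J^k$ in case (b). Also $k+\ln(ml)\lesssim\omega^2$.

\emph{Step 2: sketching the feature attack.} If $\epsilon=0$, omit this step and all terms involving the sketch. Let $\bm V$ be the horizontal concatenation of the $\bm V_t^0$. Let $\mathcal K$ be the convex hull of the unit vectors supported on an admissible subset of $\mathcal J$ within a single block. Since $\|\bm V_t^0\|_2\le1$, (G1) gives $\E\sup_{\bm b\in\mathcal K}|\bm g^T\bm V\bm b|\lesssim\omega$.

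Put $\eta'=1/(64a\kappa_\epsilon)$. We claim that there is a matrix $\bm V^\sharp$ with $p'\lesssim p+1$ rows, where $p'$ is the same for all networks, such that
\begin{equation}
\label{eq:sketch}
\|\bm V^\sharp\|_F^2\le3ar,\qquad
\sup_{\bm b\in\mathcal K}\bigl|\|\bm V^\sharp\bm b\|_2-\|\bm V\bm b\|_2\bigr|\le\eta' .
\end{equation}
The rank of $\bm V$ is at most $d$, and in case (a) it is at most $lh$. Expressing its columns in an orthonormal basis of their span achieves \eqref{eq:sketch} with that many rows. Alternatively, take $\bm V^\sharp=\bm\Gamma\bm V/\sqrt{p'}$ with $p'=\lceil C\omega^2/\eta'^2\rceil$. By (G3) and Markov's inequality, each requirement then fails with probability at most $1/3$. This proves the claim.

\emph{Step 3: packing.} Assign to each network the vector $\bm\theta=((\bm V_t^0),(\bm C_t^0),\bm V^\sharp)$, which satisfies $\|\bm\theta\|_2^2\le4ar$. On the Euclidean space of such arrays, with the blocks supported on $\mathcal J$, define the seminorm
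\[
\mathsf N(\bm\theta)=2as\Bigl(\max_{t,i}\|\bm X_i\bm V_t^0\|_{(k)}+l\bar B\max_t\|\bm C_t^0\|_{(k,k)}+\epsilon\sup_{\bm b\in\mathcal K}\|\bm V^\sharp\bm b\|_2\Bigr).
\]
Evaluate it at a standard Gaussian array $\bm g$. By (G1), each row of $\bm X_i\bm V_t^0$ has expected squared sparse norm $\mathcal O(B^2\omega^2)$. The function $\|\bm X_i\bm V_t^0\|_{(k)}$ is $B$-Lipschitz, so another use of (G1) bounds the mean of the first maximum by $\mathcal O(B\omega)$. The other two terms are maxima of spectral norms of $e^{\mathcal O(\omega^2)}$ Gaussian matrices, of sizes at most $k\times k$ and $p'\times k$. Hence (G1) and (G2) give
\[
\mathsf E:=\E\,\mathsf N(\bm g)\lesssim as\bigl(l\bar B\omega+\epsilon\sqrt{p'}\bigr).
\]

We now use the Gaussian shift argument behind the dual Sudakov inequality~\cite{LT}. Let $\sigma=\gamma/(32\mathsf E)$. By Markov's inequality, the symmetric set $\{\mathsf N\le\gamma/16\}$ has $\mathcal N(\bm 0,\sigma^2\bm I)$-measure at least $1/2$. By symmetry and Jensen's inequality, its translate by $\bm\theta$ has measure at least $\frac12\exp(-\|\bm\theta\|_2^2/(2\sigma^2))$.

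Let $\mathcal W_0$ be a maximal family of networks whose vectors are pairwise more than $\gamma/8$ apart in $\mathsf N$. Their translates are disjoint, so $\ln|\mathcal W_0|\le\ln2+2ar/\sigma^2$. This is the asserted size.

\emph{Step 4: matching attacks.} Suppose $\mathsf N(\bm\theta-\tilde{\bm\theta})\le\gamma/8$, and consider an attack $(\bm X_i+\bm\Xi,\bm A')$ on the first network. For each row $\bm\xi$ of $\bm\Xi$, the minimax theorem and \eqref{eq:sketch} give
\begin{align*}
\min_{\|\tilde{\bm\xi}\|_2\le\epsilon}\max_t\|\bm\xi\bm V_t^0-\tilde{\bm\xi}\tilde{\bm V}_t^0\|_{(k)}
&=\min_{\|\tilde{\bm\xi}\|_2\le\epsilon}\max_{\bm b\in\mathcal K}(\bm\xi\bm V-\tilde{\bm\xi}\tilde{\bm V})\bm b
=\max_{\bm b\in\mathcal K}\bigl(\bm\xi\bm V\bm b-\epsilon\|\tilde{\bm V}\bm b\|_2\bigr)\\
&\le2\epsilon\eta'+\epsilon\sup_{\bm b\in\mathcal K}\|(\bm V^\sharp-\tilde{\bm V}^\sharp)\bm b\|_2 .
\end{align*}
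The minimizing rows, together with the same topology $\bm A'$, form a valid attack on the second network. By \eqref{eq:sens} and \eqref{eq:trunc}, each pair of logits differs by at most
\[
\mathsf N(\bm\theta-\tilde{\bm\theta})+4as\epsilon\eta'+12als\bar B\eta\le\frac\gamma8+\frac\gamma{16}+\frac\gamma{16}=\frac\gamma4 .
\]
The margins therefore differ by at most $\gamma/2$. Taking infima and exchanging the two networks proves the lemma.

If $d,K\le h$ in case (a), we may keep all units in Step~1 and use $\|\bm X_i\bm V_t^0\|_{(h)}\le B\|\bm V_t^0\|_2$ in Step~3. The lemma then holds with $\omega^2=h+\ln l$.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:upper}}
\label{app:upper}
\begin{proof}
First fix a class $\mathcal W$ whose covers in Lemma~\ref{lem:cover} have size at most $e^{H}$. We follow the standard relative-deviation argument for margins~\cite{Bartlett}. Let $z^2=2(H+\ln(2e/\delta))/m$, and suppose some $\bm w\in\mathcal W$ has $\sqrt{R_{\mathcal D,0}}>\sqrt{\hat R_{S,\gamma}}+2z$. For an independent sample $S'$ of size $m$,
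\[
\E\Bigl(\sqrt{R_{\mathcal D,0}}-\sqrt{\hat R_{S',0}}\Bigr)^2\le\frac{\E(R_{\mathcal D,0}-\hat R_{S',0})^2}{R_{\mathcal D,0}}\le\frac1m\le\frac{z^2}2 .
\]
Thus $\sqrt{\hat R_{S',0}}>\sqrt{\hat R_{S,\gamma}}+z$ with probability at least $1/2$.

Take the representative of $\bm w$ in a cover for the $2m$ points. Let $I,I'$ be the fractions of $S,S'$ on which its robust margin is at most $\gamma/2$. Then $I\le\hat R_{S,\gamma}$ and $I'\ge\hat R_{S',0}$, so $I'-I>z\sqrt{I+I'}$. Now swap corresponding points of $S$ and $S'$ independently at random. The cover and the sum $I+I'$ are unchanged. For each representative, Hoeffding's inequality bounds the probability of the last event by $e^{-mz^2/2}$. The original event therefore has probability at most $2e^{H-mz^2/2}\le\delta$.

Apply this result, after normalization, to the budgets $M_1=2^{i_1}$, $M_2=e^{i_2/l}$ and $r=2^{i_3}$, for all integers $i_1,i_2,i_3\ge0$ that give $\kappa\ge1/2$. Use case (a) and, if $\mu<\infty$, case (b) with $k=\lceil5k_\Delta\rceil$. Allow each application the failure probability $\delta/(2\prod_t(i_t+2)^2)$. These probabilities sum to less than $\delta$.

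Given $\bm w$, choose the smallest budgets that dominate its parameters. This increases $s$ by a factor of at most $2e$ and $r$ by a factor of at most $2$. The confidence term is $\mathcal O(\ln(lM_1M_2r/\delta))$. If $\bm w$ has $\kappa<1/2$, then Lemma~\ref{lem:scale} gives $\hat R_{S,\gamma}=1$ and there is nothing to prove. The claim is also trivial if $l^2\kappa^2rD>m$. Otherwise use the case that attains the minimum in \eqref{eq:D}. Then $k\lesssim D$, so $l,r,k,\kappa\lesssim m$ and $\nu\lesssim\ln m$. Since $\kappa_\epsilon\le\kappa$, Lemma~\ref{lem:cover} gives $H\lesssim l^2\kappa^2rD$.
\end{proof}

\subsection{Proof of Corollary~\ref{cor:other}}
\label{app:other}
\begin{proof}
The preceding proofs use only that $\bm P$ is nonnegative, that $\|\bm P\|_2\le1$, and that $\bm P^t\bm 1\le\sqrt\Delta\,\bm 1$. A doubly stochastic matrix has these properties with $\Delta=1$, which proves (i).

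For (ii), regard the first weight matrix as $\bm U_1$, and set $\bm E_1=\bm P\bm X\bm U_1$ and $\bm E_j=\bm 0$ for $j>1$. Then $\bm\zeta_j\le\bar BM_2^j\bm P^j\bm 1$, so Lemma~\ref{lem:scale} holds with $\tau=M_2$ and $s=M_2^l$. In Lemma~\ref{lem:sens}, only input blocks with $i=1$ occur, so the sum $\sum_iM_1\tau^{l-i}$ reduces to $M_2^l$. The extra factor $\bm P$ does not increase $\|\cdot\|_{(k)}$. Hence \eqref{eq:sens} holds, and the remaining arguments are unchanged.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:topology}}
\label{app:topology}

Both lower bounds store Reed--Muller codewords in the weights and use the classical local decoder along lines~\cite{Yekhanin}. Locally decodable codes were used for lower bounds in Banach space geometry in~\cite{BNR}. The Fourier identity below is the one underlying Maiorana--McFarland bent functions~\cite{McFarland}.

A \emph{sign circuit} consists of stages of registers in $\mathbb R^N$. After stage $0$, each register is a \emph{copy} $\bm O\bm c$ or a \emph{product} $(\bm O\bm c)\odot(\bm O'\bm c')$. Here $\bm c,\bm c'$ are registers of the preceding stage, and $\bm O,\bm O'$ are fixed orthogonal matrices. Each register is used at most twice. A run is \emph{valid} if all inputs and all operands $\bm O\bm c,\bm O'\bm c'$ are sign vectors.

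\begin{lemma}[Decoding circuit]
\label{lem:circuit}
Let $v\ge2$, $q=2^v$, $N=q^{v+1}$ and $T=4v+3$. There are a set $\mathcal Z$ with $|\mathcal Z|\ge(q/(2v))^v=N^{1-o(1)}$, keys $\bm p_1(z),\dots,\bm p_v(z)\in\{\pm1\}^N$ for $z\in\mathcal Z$, and a sign circuit with stages $0,\dots,T$ and the following properties. Each stage has at most $q$ registers, and stage $T$ is a single copy. For every $b:\mathcal Z\to\{\pm1\}$ there is $\bm c\in\{\pm1\}^N$ such that, for all $z\in\mathcal Z$ and $\bm r\in\{\pm1\}^N$, the run on $(\bm r,\bm r\odot\bm c,\bm p_1(z),\dots,\bm p_v(z))$ is valid and outputs $b(z)\bm 1$.
\end{lemma}

\begin{proof}
Index coordinates by $(x,y)\in\mathbb F_q^v\times\mathbb F_q$, and let $\chi:\mathbb F_q\to\{\pm1\}$ be a nontrivial additive character. Take $\mathcal Z=\mathcal T^v$, where $\mathcal T\subset\mathbb F_q$ has $\lfloor(q-2)/v\rfloor+1$ elements. Interpolation on this grid gives a polynomial $\Phi$ of total degree at most $q-2$ with $\chi(\Phi(z))=b(z)$ on $\mathcal Z$. Set $\bm c(x,y)=\chi(\Phi(x))$ and $\bm p_e(z)(x,y)=\chi((x_e+z_e)y)$.

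Stage 1 recovers $\bm c$ by multiplying the first two inputs. Keys are copied forward for as long as they are needed. For $e\in[v]$, define the orthogonal Fourier transform
\[
(\bm O_e\bm g)(x,y)=\frac1q\sum_{x_e',y'\in\mathbb F_q}\chi(x_e'y+y'x_e)\,\bm g(x',y'),
\]
where $x'$ is $x$ with $x_e$ replaced by $x_e'$. Suppose $\bm g$ does not depend on $y$. In $\bm O_e(\bm p_e\odot\bm g)$, the sum over $y'$ forces $x'_e=x_e+z_e$. The result is $\bm p_e$ times the translate of $\bm g$ by $z_e$ in coordinate $e$. Thus $\bm p_e\odot\bm O_e(\bm p_e\odot\bm g)$ performs this translation in two valid stages. After $2v$ such stages, the register holds $\chi(\Phi(z+x))$.

Use $v$ stages to make $q-1$ copies, and one stage to apply the permutations $x\mapsto\lambda x$ for $\lambda\ne0$. Use $v$ stages to multiply the results, and finish with a copy. A univariate polynomial of degree at most $q-2$ sums to zero over $\mathbb F_q$. In characteristic two, the output is therefore
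\[
\prod_{\lambda\ne0}\chi(\Phi(z+\lambda x))=\chi(\Phi(z))=b(z).\qedhere
\]
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:topology}]
Each listed activation satisfies $\phi(t)-\phi(-t)=t$. The function $\phi_+(t)=\phi(t)+\phi(-t)$ equals $t\tanh(t/2)$, $t\operatorname{erf}(t/\sqrt2)$, $2\ln\cosh(t/2)$ or $|t|$, respectively. It is even and nondecreasing on $[0,\infty)$, and $|t|-2\le\phi_+(t)\le|t|$. For $x,x'\ge0$ and signs $c,c'$, it follows that
\begin{equation}
\label{eq:gate}
\phi_+(xc+x'c')-\phi_+(xc-x'c')=\Pi(x,x')\,cc',\qquad
\Pi(x,x')\ge\max\{0,2\min\{x,x'\}-2\},
\end{equation}
where $\Pi(x,x')=\phi_+(x+x')-\phi_+(x-x')$.

\emph{Step 1: the data.} With the parameters of Lemma~\ref{lem:circuit}, put $n_0=4^{T+1}(v+2)N$. Take the largest $v$ with $2n_0\le N_*$. Since $N=2^{v(v+1)}$, we have $N_*=2^{\mathcal O(v)}N$ and $2^{\mathcal O(v)}=N^{o(1)}$. For $(i,z)\in[N]\times\mathcal Z$, form an edgeless graph with label $1$ and $n=n_0(n_0+1)$ nodes. Every node carries the unit vector
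\[
(v+2)^{-1/2}\bigl(1,\ \bm e_i,\ \bm p_1(z)/\sqrt N,\dots,\bm p_v(z)/\sqrt N\bigr),
\]
where $\bm e_i$ is a standard basis vector of $\mathbb R^N$. Let $\mathcal D$ be uniform on these graphs, and let $m=\lfloor N|\mathcal Z|/2\rfloor$.

Given $S$, put $b(i,z)=1$ on $S$ and $b(i,z)=-1$ elsewhere. Let $\bm c_i$ be the codeword of $b(i,\cdot)$. By (G2) and Markov's inequality, there are sign vectors $\bm r_i$ such that the matrices with rows $\bm r_i$ and $\bm r_i\odot\bm c_i$ both have spectral norm $\mathcal O(\sqrt N)$.

\emph{Step 2: the network.} Take $l=T+2$. For clean features and \emph{every} topology, we maintain the following invariant. For each register $\bm c$ of stage $t$, a fixed linear decoding of $\bm H_{t+1}$ equals $\bm a\bm c^T$ for some nonnegative amplitude vector $\bm a\in\mathbb R^n$.

For stage $0$, let $a_0=((v+2)N)^{-1/2}$. A matrix $\bm U_1$ of norm $\mathcal O(1)$ produces the preactivations $\pm a_0\bm 1\bm c^T$ for all input registers $\bm c$. We decode by subtracting the two activations. For a copy, use the preactivations $\pm(\bm P\bm a)(\bm O\bm c)^T$ and decode in the same way, which gives the amplitude $\bm P\bm a$. For a product, use the four preactivations
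\[
\pm(\bm P\bm a)(\bm O\bm c)^T\pm(\bm P\bm a')(\bm O'\bm c')^T
\]
and decode by \eqref{eq:gate}, which gives the amplitude $\Pi(\bm P\bm a,\bm P\bm a')$. Each message-passing matrix is a decoding of norm at most $2$ followed by an encoding of norm at most $\sqrt8$.

Let $\theta=2^{-T-2}(v+2)^{-1/2}$. Two extra units of the last hidden layer receive the constant feature with opposite signs through $\bm U_{l-1}$, and their difference supplies a constant. All unspecified weights are zero. If $\bm a$ is the final amplitude, a readout of norm $\mathcal O(1)$ gives
\begin{equation}
\label{eq:logit}
f_1=\theta+\alpha\,b(i,z),\qquad f_2=0,\qquad \alpha=\frac{\sqrt N}{n}\bm 1^T\bm a\ge0 .
\end{equation}
The width is at most $4qN+2\le h$, and $M_1,M_2=\mathcal O(1)$. Hence $\|\bm w\|_2^2\lesssim lqN$, and $s\le\bar s$ for some $\bar s=2^{\mathcal O(v)}$ that does not depend on $S$.

\emph{Step 3: the training graphs.} Put $\gamma=\theta/2$ and $\epsilon=\theta/(8\bar s)$. By Lemma~\ref{lem:sens}(a) with $\tilde{\bm w}=\bm w$, a feature attack changes $f_1$ by at most $2s\epsilon\le\theta/4$. Since \eqref{eq:logit} holds for every topology, each training graph has robust margin at least $3\theta/4>\gamma$.

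\emph{Step 4: the remaining graphs.} The attacker joins $n_0$ hubs into a clique and attaches $n_0$ leaves to each hub. The maximum degree is $2n_0-1<\Delta$. By symmetry, amplitudes are constant on the hubs and on the leaves, and
\[
(\bm P\bm a)_{\rm hub}=\frac{a_{\rm hub}+\sqrt{n_0}\,a_{\rm leaf}}2,\qquad
(\bm P\bm a)_{\rm leaf}=\frac{a_{\rm leaf}+a_{\rm hub}/\sqrt{n_0}}2 .
\]
By \eqref{eq:gate}, $\Pi(x,x')\ge\min\{x,x'\}$ whenever this minimum is at least $2$. Since $a_0\sqrt{n_0}=2^{T+1}$, induction shows that all hub amplitudes at stage $t\in[T-1]$ are at least $2^{-t}a_0\sqrt{n_0}$. The final copy thus has amplitude at least $2^{-T}a_0$ on every leaf.

At least half of the nodes are leaves, so $\alpha\ge2\theta$. Every graph outside $S$ therefore has robust margin at most $-\theta$, and these graphs have probability at least $1/2$.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:feature}}
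\label{app:feature}
\begin{proof}
Here the attacker supplies a run of the circuit and the network checks it. Use Lemma~\ref{lem:circuit} with large $v$. For vectors in $\mathbb R^N$, write $\langle\bm y,\bm y'\rangle=\bm y^T\bm y'/N$ and $|\bm y|^2=\langle\bm y,\bm y\rangle$.

\emph{Step 1: the data.} Introduce a variable $\bm u_g\in\mathbb R^N$ for each of the $J\le qT+2$ registers other than the initial keys. The first two inputs correspond to $\bm u_1,\bm u_2$ and the output to $\bm u_{\rm out}$. For a number $\Theta\ge1$ chosen below, write feature vectors as
\[
N^{-1/2}\bigl((\bm u_g)_g,\ \Theta\bm e,\ \Theta\bm t,\ \Theta\bm p_1,\dots,\Theta\bm p_v\bigr),
\]
where all blocks lie in $\mathbb R^N$. By Hoeffding's inequality and (G2), there are sign vectors $\bm t_i$, $i\in[N^2]$, that have pairwise inner products at most $1/2$ and form a matrix of norm $\mathcal O(N)$. The sample $(i,z)\in[N^2]\times\mathcal Z$ has label $i$ and clean values $\bm u_g=\bm 0$, $\bm e=\bm 1$, $\bm t=\bm t_i$ and $\bm p_j=\bm p_j(z)$. There is one further class, labeled $0$.

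Take the uniform distribution, $m=\lfloor N^2|\mathcal Z|/2\rfloor$, $B=\Theta\sqrt{v+2}$ and $\epsilon=\sqrt J$. Given $S$, choose $b,\bm c_i,\bm r_i$ as in the preceding proof. The two sign matrices now have norm $\mathcal O(N)$.

\emph{Step 2: the network.} For a gate $g$, let $\bm y_g,\bm y_g'$ be its operands computed from the variables, with $\bm y_g'=\bm e$ for a copy. With distances taken entrywise, define $\pi\ge0$ by
\[
\pi^2=\sum_g\bigl|\dist(\bm u_g+\bm e,\{0,2\})\bigr|^2+\sum_{\text{gates }g}\Bigl|\dist\Bigl(\frac{\bm u_g+\bm y_g+\bm y_g'+\bm e}2,\{0,2\}\Bigr)\Bigr|^2 .
\]
Under attack, all variables have $|\cdot|\le2\sqrt J$. Hence $\pi^2$ is the sum of at most $2JN$ first-layer units with activation
\[
\phi_1(t)=\min\{\dist(t,\{0,2/\sqrt N\}),4\sqrt J\}^2 ,
\]
for which $\mu=2$ and $L=8\sqrt J$. All other activations are identities. The second hidden layer holds $\pi^2/\sqrt N$ and, through $\bm U_2$, the feature vector. With $\Lambda=4^{T+1}$, define the logits by
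\begin{align*}
\sqrt Nf_i&=\Lambda^2\langle\bm t_i,\bm t\rangle-\Lambda\langle\bm r_i,\bm u_1\rangle-\Lambda\langle\bm r_i\odot\bm c_i,\bm u_2\rangle,\qquad i\in[N^2],\\
\sqrt Nf_0&=(\Lambda^2-2\Lambda)\langle\bm 1,\bm e\rangle-\Lambda^3\pi^2-\langle\bm 1,\bm u_{\rm out}\rangle .
\end{align*}
All weight matrices have spectral norm $2^{\mathcal O(v)}$ and rank at most $2^{\mathcal O(v)}N$. This gives the stated bounds on $s$ and $\|\bm w\|_2^2$.

\emph{Step 3: the margins.} Suppose first that the attack changes only the $\bm u_g$. Then
\begin{equation}
\label{eq:verify}
\sqrt N(f_i-f_0)=\Lambda^3\pi^2+\Lambda\bigl(2-\langle\bm r_i,\bm u_1\rangle-\langle\bm r_i\odot\bm c_i,\bm u_2\rangle\bigr)+\langle\bm 1,\bm u_{\rm out}\rangle .
\end{equation}
For signs $u,y,y'$, the number $(u+y+y'+1)/2$ lies in $\{0,2\}$ if $u=yy'$, and has distance one from that set otherwise. If $b(i,z)=-1$, the true run is thus an attack of norm $\sqrt J$ with $\pi=0$, and \eqref{eq:verify} equals $-1$. Hence $R_{\mathcal D,0}\ge1/2$.

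Now let $b(i,z)=1$. Round $\bm u_1,\bm u_2$ to the nearest sign vectors. Let $N\xi^2$, with $\xi\ge0$, be the total number of entries in which they differ from the true inputs. Each of $\bm u_1,\bm u_2$ is within $\pi+2\xi$ of its true value, and the parenthesis in \eqref{eq:verify} is at least $2\xi^2-2\pi$. For real $u$ and signs $y,y'$, rounding $u$ to the nearest sign shows that
\[
|u-yy'|\le2\dist(u+1,\{0,2\})+2\dist\bigl((u+y+y'+1)/2,\{0,2\}\bigr).
\]
The error at a gate is therefore at most $4\pi$ plus the errors of its two operands. By induction, $|\bm u_{\rm out}-\bm 1|\le2^T(5\pi+2\xi)$. So \eqref{eq:verify} is at least
\[
1+\Lambda^3\pi^2-3\Lambda\pi+2\Lambda\xi^2-2^{T+1}\xi\ \ge\ 1-\frac9{4\Lambda}-\frac18\ \ge\ \frac12 .
\]
For $i'\notin\{0,i\}$, we have $\sqrt N(f_i-f_{i'})\ge\Lambda^2/2-4\Lambda\sqrt J\ge1$.

Finally, a general attack also moves each of $\bm e,\bm t,\bm p_j$ by at most $\sqrt J/\Theta$. Both the size of $\pi$ and its Lipschitz constant in these variables are $2^{\mathcal O(v)}$, uniformly in $\Theta\ge1$. Each scaled logit $\sqrt Nf_{i'}$ thus changes by at most $2^{\mathcal O(v)}/\Theta$. Choose $\Theta=2^{\mathcal O(v)}$ to make this at most $1/10$. Every training sample then has robust margin greater than $\gamma=1/(4\sqrt N)$.
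\end{proof}

\end{document}
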